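\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\re}{{\mathbb R}}
\newcommand{\cx}{{\mathbb C}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bg}{{\boldsymbol g}}
\newcommand{\bt}{{\boldsymbol t}}
\newcommand{\bff}{{\boldsymbol f}}
\newcommand{\co}{\operatorname{co}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}
\newtheorem*{problemGV}{Problem GV}

\title{Extremal products of typical matrix families\\ and the growth of elliptic polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

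\begin{document}
\maketitle

\begin{abstract}
The invariant polytope algorithm multiplies a list of points or ellipses by the matrices of a finite family and discards the redundant images. We prove that for all $d,m\ge2$ and Lebesgue almost every family of $m$ real $d\times d$ matrices, the list grows subexponentially in the number of iterations, even if redundancy is tested only up to a constant factor. This follows from our main theorem: for almost every family, all invariant measures that realise the joint spectral radius have zero entropy. We also show that, for almost every family, the matrices occur in extremal products with fixed rational frequencies. As an application, almost every family of positive matrices has $\varepsilon$-invariant polytopes with $\varepsilon^{-o(1)}$ vertices. We do not settle the stronger conjecture that almost every family has a finite spectrum maximizing product.

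\medskip
\noindent\textbf{AMS 2020} {\em Mathematical Subject classification: 15A60, 37H15, 37B10, 52A27}
\end{abstract}

\section{Introduction}

Let $\cA=(A_1,\dots,A_m)$ be a family of real $d\times d$ matrices, where $d,m\ge2$ throughout. For a word $w=i_1\dots i_n$ write $A_w=A_{i_1}\cdots A_{i_n}$. The \emph{joint spectral radius} of the family is
$$
\rho=\rho(\cA)=\lim_{n\to\infty}\ \max_{|w|=n}\|A_w\|^{1/n}.
$$
The invariant polytope algorithm \cite{GP13} computes $\rho$ by searching for a convex body that all the matrices $\rho^{-1}A_i$ map into itself. In the version of Mejstrik and Protasov \cite{MP21} that body is an \emph{elliptic polytope}, i.e.\ it is spanned by finitely many ellipses, possibly degenerate, with centre at the origin. One chooses an elliptic polytope $P_0\ne\{0\}$ and a candidate $\lambda>0$ for $\rho$, and iterates
\begin{equation}\label{eq.iter}
P_{n}=\co\{P_{n-1},\ \lambda^{-1}A_1P_{n-1},\ \dots,\ \lambda^{-1}A_mP_{n-1}\}.
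\end{equation}

\begin{defi}\label{d.run}
A run with factor $q\in(0,1]$ is the following realisation of \eqref{eq.iter}. At step $0$ the ellipses spanning $P_0$ are stored. At step $n$ the matrices $\lambda^{-1}A_i$ are applied to the ellipses stored at step $n-1$, and each image is discarded or stored. It may be discarded only if it lies in the convex hull of the ellipses stored so far. It may be stored only if it does not lie in $qP_{n-1}$. We denote by $V_n$ the number of ellipses stored at steps $0,\dots,n$.
\end{defi}

After step $n$ the stored ellipses span $P_n$. An exact containment test gives a run with $q=1$, and the complex polytope test of \cite[Section~6]{MP21} gives one with $q=\frac12$.

\subsection{Motivation}

\subsubsection*{The cost of the algorithm}

Without discarding, $V_n$ has order $m^n$. The algorithm is practical because discarding is observed to stop this exponential growth. In \cite[Section~10.1]{MP21} the effect is studied numerically, with independent random ellipses in place of those produced by the iteration. It is not universal.

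\begin{ex}\label{ex.rot}
{\em Let $A_1,A_2$ be rotations of $\re^3$ generating a free group, let $\lambda=1$, and let $P_0$ be spanned by a generic great circle of the unit sphere. Its images are distinct great circles, and none of them is redundant. Thus $V_n\ge2^n$.}
\end{ex}

\subsubsection*{The structure of the fastest growing products}

A product $A_w$ is \emph{spectrum maximizing} if its spectral radius is $\rho^{|w|}$. Such a product need not exist \cite{BM02}. Maesumi \cite{Mae08} conjectured that it exists for almost every family, and experiments support this for both real and complex leading eigenvalues \cite{GP13,MP21,P22}. It is therefore natural to ask how complicated the fastest growing products of a typical family can be.

\subsection{The statement of the problem}

We identify the families with the points of $\re^{md^2}$. ``Almost every'' refers to Lebesgue measure, so it covers any random family whose entries have a joint density.

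\begin{problemGV}[growth of vertices]
Is $V_n=e^{o(n)}$ for almost every family? Which products can the algorithm store?
\end{problemGV}

\subsection{Possible approaches}

In the plane one can use the cyclic order of directions. Bochi and Rams \cite{BR16} proved in this way that maximizing measures have zero entropy for dominated families of $2\times2$ matrices with a non-overlapping condition. For certain pairs $(A_1,sA_2)$ of $2\times2$ matrices the extremal sequences are known explicitly \cite{BM02,MS13,JP18}. For a class of such pairs, Morris and Sidorov \cite{MS13} showed that the optimal frequency of $A_2$ is rational outside a set of $s$ of Hausdorff dimension zero. Polynomial bounds on the number of vertices for some special families were found by Wu and He \cite{WH20}.

In ergodic optimization, the maximizing measure of a typical Lipschitz potential has zero entropy \cite{Mor08} and is in fact periodic \cite{C16,HKL26}. Those proofs perturb the potential in an infinite-dimensional space. We have only $md^2$ parameters with which to separate exponentially many competing products.

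One could also try to exclude near-coincidences between products of length $n$ by a lower bound $e^{-Cn}$, valid almost everywhere. This leads to questions like the Diophantine problem of Gamburd, Jakobson and Sarnak \cite{GJS99}, where measure estimates for polynomials give only $e^{-Cn^2}$ \cite{KR01}. Our argument needs no such bound.

\subsection{The main results and the structure of the paper}

Section~\ref{s.prelim} defines the \emph{extremal entropy} $h(\cA)$, the exponential growth rate of the number of extremal products.

In Section~\ref{s.entropy} we prove the main result, Theorem~\ref{th.main}: \emph{for all $d,m\ge2$, almost every real family has $h(\cA)=0$.} No positivity, domination or spectral gap is assumed.

Section~\ref{s.freq} treats the frequencies of the matrices in extremal products. For every family with $\rho>0$, they are rational and locally constant under rescaling of the matrices, outside a closed set of scalings of Hausdorff codimension at least one (Theorem~\ref{th.lock}). Thus the phenomenon found in \cite{MS13} occurs for all such families in all dimensions. To our knowledge, neither theorem was previously known for general $d$.

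In Section~\ref{s.app} we answer Problem~GV. For almost every family, $V_n=e^{o(n)}$ in every run, and each stored product contains each matrix a prescribed number of times, up to a bounded error (Theorem~\ref{th.growth}). We also bound the size of approximately invariant polytopes (Theorem~\ref{th.approx}).

These results fall short of Maesumi's conjecture. Zero entropy and rational frequencies do not imply periodicity, and we prove neither finite termination nor a rate in the bound $e^{o(n)}$.

\section{Preliminary facts and notation}\label{s.prelim}

The length of a word $w$ is $|w|$, the number of letters $i$ in it is $|w|_i$, and its prefix of length $n$ is $w|n$. Unmarked norms of vectors and matrices are Euclidean, $x^i$ is a coordinate of $\bx$, and $\Lambda^p$ is the exterior power. The letter $C$ denotes positive constants that do not depend on the words or their lengths.

A family is \emph{irreducible} if its matrices have no common invariant subspace other than $\{0\}$ and $\re^d$. Irreducible families form an open set of full measure. Each of them has $\rho>0$ and an \emph{extremal norm} $\|\cdot\|_e$, for which $\|A_i\|_e\le\rho$. The function $\rho(\cA)$ is continuous. See \cite{J09} for these facts.

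\begin{defi}
For an irreducible family let $\cL_n$ be the set of words $w$ of length $n$ with $\|A_w\|_e=\rho^n$. The extremal entropy is
$$
h=h(\cA)=\lim_{n\to\infty}\frac1n\log|\cL_n|=\inf_n\frac1n\log|\cL_n| .
$$
\end{defi}

The limit exists because each $\cL_n$ is nonempty and $\cL=\bigcup\cL_n$ is closed under taking subwords. Let $X\subset\{1,\dots,m\}^{\mathbb Z}$ consist of the sequences all of whose subwords lie in $\cL$. By compactness, for each $n$, every block of length $n$ far enough from both ends of a word of $\cL$ occurs in $X$. Hence $X$ has topological entropy $h$.

A shift-invariant probability measure $\mu$ is \emph{maximizing} if
$$
\lim_{n\to\infty}\frac1n\int\log\|A_{\omega_1\dots\omega_n}\|_e\,d\mu(\omega)=\log\rho .
$$
The limit is an infimum, so $\mu$ is maximizing exactly when it is supported on $X$ (cf.\ \cite{Mor13}). Thus $h$ is the largest entropy of a maximizing measure, and it is attained at an ergodic one.

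\begin{lma}\label{l.count}
The number $h(\cA)$ does not depend on the extremal norm and is upper semicontinuous on irreducible families. For all $a,\delta>0$, the number of words of length $n$ with $\|A_w\|\ge a\rho^n$ is $O(e^{(h+\delta)n})$.
\end{lma}

\begin{proof}
For $s>0$ and any operator norm, the sums $S_n(s)=\sum_{|w|=n}(\|A_w\|/\rho^n)^s$ are submultiplicative. So $\inf_n\frac1n\log S_n(s)$ is a limit and does not depend on the norm. In an extremal norm $\inf_sS_n(s)=|\cL_n|$. Hence $h=\inf_{s,n}\frac1n\log S_n(s)$ in every operator norm, and this is an infimum of continuous functions of $\cA$. The number of words in the last claim is at most $a^{-s}S_n(s)$ for each $s$.
\end{proof}

We use two published theorems.

\begin{known}[Breuillard, Green, Guralnick, Tao \cite{BGGT12}]\label{th.A}
The group ${\rm SL}_d(\cx)$ has a nonabelian free subgroup in which any two non-commuting elements generate a Zariski dense subgroup.
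\end{known}

Passing to a subgroup, we may take it free of rank $m$.

\begin{known}[Morris \cite{Mor10}]\label{th.B}
For every finite family of complex $d\times d$ matrices and every $s>0$,
$\ \rho(\cA)-\max_{1\le|w|\le n}\rho(A_w)^{1/|w|}=O(n^{-s})$.
\end{known}

The next counting lemma goes back to Erd\H os \cite{E64}.

\begin{lma}\label{l.cube}
Let $T$ be finite and let $U\subset T^K$ have $\alpha|T|^K$ elements. Then at least $\alpha^{2^K}|T|^{2K}$ tuples $(u_1,v_1,\dots,u_K,v_K)$ satisfy $\prod_j\{u_j,v_j\}\subset U$. If $\alpha^{2^K}>K/|T|$, then one of them has $u_j\ne v_j$ for all $j$.
\end{lma}

\begin{proof}
Apply the Cauchy--Schwarz inequality once in each coordinate. At most $K|T|^{2K-1}$ tuples have $u_j=v_j$ for some $j$.
\end{proof}

\section{The entropy of extremal products}\label{s.entropy}

\begin{thm}\label{th.main}
Let $d,m\ge2$. For almost every family $\cA$ of $m$ real $d\times d$ matrices, $h(\cA)=0$, i.e.\ all maximizing measures have zero entropy. The irreducible families with this property also form a dense $G_\delta$ set.
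\end{thm}

The second claim follows from the first, since the sets $\{h<\delta\}$ are open by Lemma~\ref{l.count}.

\subsubsection*{The idea of the proof}

Suppose $h>0$. In a suitable exterior power, most long extremal products are almost of rank one. Exchanging their halves shows that many of them have their ranges, or their row spaces, close to one hyperplane. At almost every $\cA$ such a relation must hold together with any fixed number of derivatives with respect to the entries of the matrices. After the words are truncated, it then holds on a fixed complex neighbourhood of $\cA$. Eliminating the long common tail of the words, we obtain a nonzero integer polynomial that is too small on that neighbourhood for its degree.

\subsection{A property of almost every family}

We write $\cZ=(Z_1,\dots,Z_m)$ for a variable family, possibly complex. A polynomial $G(\cZ)$ is \emph{$(k,H)$-regular at $\cA$} if
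$$
|\partial^\alpha G(\cA)|\le H^{|\alpha|}\,|G(\cA)|\qquad\text{for all multi-indices with }|\alpha|\le k .
$$

\begin{lma}\label{l.regular}
Almost every irreducible $\cA$ has the following property. Let $\Phi$ be an integer polynomial in the entries of four $d\times d$ matrices, let $k\in\mathbb N$, and let $\varepsilon>0$ be rational. For all large $L$, the polynomial $\Phi(Z_{w_1},\dots,Z_{w_4})$ is $(k,e^{\varepsilon L})$-regular at $\cA$ for all but at most $e^{(4h-\varepsilon/4)L}$ quadruples $(w_1,\dots,w_4)\in\cL_L^4$.
\end{lma}

\begin{proof}
Fix $\Phi,k,\varepsilon$ and a bounded box in $\re^{md^2}$. Each of the polynomials $G$ in question has degree at most $CL$. If $G$ is not regular at a point, then $|\partial_ig|>e^{\varepsilon L}|g|$ at that point for some coordinate $i$ and some $g=\partial^\alpha G$ with $|\alpha|<k$. On the line through the point in direction $i$, the polynomial $g$ is then nonzero and has a complex root within distance $CLe^{-\varepsilon L}$ of the point. So the points of the box where $G$ is not regular have measure at most $CL^2e^{-\varepsilon L}$.

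Let $T$ be a nonempty set of words of a common length $n$. Denote by $T_L$ the set of words of length $L$ whose first $\lfloor L/n\rfloor$ consecutive blocks of length $n$ belong to $T$. By Markov's inequality and the Borel--Cantelli lemma, at almost every point and for all large $L$, regularity fails for at most $e^{-\varepsilon L/2}|T_L|^4$ quadruples in $T_L^4$.

There are countably many choices of $\Phi,k,\varepsilon,T$, and countably many boxes cover the space. So almost every $\cA$ has this property for all choices at once. Given such an $\cA$, take $T=\cL_n$ with $n$ so large that $|T_L|\le e^{(h+\varepsilon/16)L}$ for large $L$. Since $\cL_L\subset T_L$, the lemma follows.
\end{proof}

\subsection{Reduction to products of almost rank one}

Until the end of Section~\ref{s.entropy} we fix an irreducible family $\cA$ that satisfies Lemma~\ref{l.regular} and whose numbers $|\det A_i|$ are nonzero and distinct. We assume $h>0$ and derive a contradiction.

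Let $\mu$ be an ergodic measure on $X$ of entropy $h$. Call a word \emph{admissible} if its cylinder has positive measure. Let $0=\chi_1\ge\dots\ge\chi_d$ be the Lyapunov exponents of the products $\rho^{-n}A_{\omega_1\dots\omega_n}$, and let $p$ be the number of zero exponents. We have $|\det A_i|\le\rho^d$ for all $i$. If $p=d$, then equality holds for every admissible letter, so there is only one such letter and $h=0$. Hence $p<d$ and $D=\binom dp\ge2$. Define the $D\times D$ matrices
$$
B_w(\cZ)=\Lambda^p\bigl(\rho^{-|w|}Z_w\bigr),
$$
where $\rho=\rho(\cA)$ is kept fixed. Let $\mathbb D_r$ be the closed polydisc of radius $r$ about $\cA$ in $\cx^{md^2}$.

The products $B_w(\cA)$ are bounded, so they do not increase the norm $|\bx|_*=\sup_w|B_w(\cA)\bx|$ on $\cx^D$; the supremum includes the empty word. It follows that for $\cZ\in\mathbb D_r$ and $r\le1$,
\begin{equation}\label{eq.bound}
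\|B_w(\cZ)\|\le Ce^{Cr|w|},\qquad
\|B_w(\cZ)-B_w(\cA)\|\le C\bigl(e^{Cr|w|}-1\bigr).
\end{equation}
Moreover, $\inf_n\frac1n\int\log\|B_{\omega_1\dots\omega_n}(\cA)\|_*\,d\mu=\chi_1+\dots+\chi_p=0$. So there is $c_0>0$ such that, for every admissible $w$,
\begin{equation}\label{eq.one}
\|B_w(\cA)\|_*=1,\quad\text{and $B_w(\cA)$ has an entry of modulus at least }c_0 .
\end{equation}
The column and the row through a largest entry of $B_w(\cA)$ are called \emph{principal}. We regard them as polynomial functions of $\cZ$.

The top exponent of $\Lambda^2B_w(\cA)$ is $\chi_{p+1}<0$. By continuity, there are $n$ and $r_0\in(0,1)$ such that
$$
\int\log\sup_{\cZ\in\mathbb D_{r_0}}\|\Lambda^2B_{\omega_1\dots\omega_n}(\cZ)\|\,d\mu<0,
$$
and such that all $Z_i$ are invertible on $\mathbb D_{r_0}$. The integrands form a subadditive sequence. Call a word $w$ \emph{hyperbolic} if
\begin{equation}\label{eq.hyp}
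\|\Lambda^2B_w(\cZ)\|\le e^{-c|w|}\qquad\text{for all }\cZ\in\mathbb D_{r_0}.
\end{equation}
By Kingman's theorem, applied to the shift and its inverse, we can fix $c\in(0,1)$ and $n_0$ so that
\begin{equation}\label{eq.pesin}
\mu\{\omega_1\dots\omega_n\text{ and }\omega_{-n+1}\dots\omega_0\text{ are hyperbolic for all }n\ge n_0\}\ge0.99 .
\end{equation}
An admissible word is \emph{tame} if all its prefixes of length at least $n_0$ are hyperbolic.

\subsection{Many products lie near a hyperplane}

\begin{lma}\label{l.plane}
For each $L$ let $\Gamma_L$ be a set of pairs $(u,v)$ of hyperbolic words of length $L$ with $uv$ admissible. Suppose $|\Gamma_L|\ge e^{2hL-o(L)}$, and fix $k$. For all large $L$ one of the following holds.

{\rm(a)} There is a set $S$ of at least $e^{hL-o(L)}$ second components $v$ with this property: for any $v_1,\dots,v_D\in S$, the determinant of the principal columns of $B_{v_1},\dots,B_{v_D}$ has all derivatives of orders $0,\dots,k$ at $\cA$ bounded by $e^{-cL/4}$.

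{\rm(b)} The same holds for first components $u$ and principal rows.
\end{lma}

\begin{proof}
Put $\theta=e^{-cL}$. Let $\bx_v$ be the principal column of $B_v$ and $\by_u$ the principal row of $B_u$. By \eqref{eq.one} and \eqref{eq.hyp}, at the point $\cA$ we have
$$
B_v=\bx_v\,\xi_v+O(\theta),\qquad B_u=\eta_u\,\by_u+O(\theta),
$$
where the row $\xi_v$ and the column $\eta_u$ each have largest entry of modulus $1$. The norm of the rank-one operator $\eta_u\xi_v$ is a product $a_ub_v$, where $a_u$ and $b_v$ are bounded away from $0$ and $\infty$. So for $(u,v)\in\Gamma_L$ the equality $\|B_{uv}(\cA)\|_*=1$ gives
\begin{equation}\label{eq.factor}
|\by_u\bx_v|=(a_ub_v)^{-1}+O(\theta)\qquad\text{at }\cA .
\end{equation}
Keeping at least half of $\Gamma_L$, we may assume that the real numbers $\by_u\bx_v$ all have the same sign.

By Lemma~\ref{l.cube} with $K=2$, there are at least $e^{4hL-o(L)}$ quadruples with $\{u,u'\}\times\{v,v'\}\subset\Gamma_L$. For each of them define the polynomial row
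$$
\bg=(\by_{u'}\bx_{v'})\,\by_u-(\by_u\bx_{v'})\,\by_{u'} .
$$
It does not depend on $v$, and \eqref{eq.factor} gives $\bg\bx_v=O(\theta)$ at $\cA$. There are two cases.

\emph{Case 1: $|\bg(\cA)|\ge\theta^{1/2}$.} Let $F=\bg\bx_v$, and let $G=g^i$ be a coordinate of $\bg$ of largest modulus at $\cA$.

\emph{Case 2: $|\bg(\cA)|<\theta^{1/2}$.} Since $\bg\wedge\by_{u'}=(\by_{u'}\bx_{v'})\,\by_u\wedge\by_{u'}$, we have $\by_u\wedge\by_{u'}=O(\theta^{1/2})$ at $\cA$. Let $G=y^i_{u'}$ be a coordinate of $\by_{u'}$ of largest modulus at $\cA$. Let $j$ be the first index different from $i$, and put $F=y^i_{u'}y^j_u-y^j_{u'}y^i_u$.

In both cases $G(\cA)\ne0$ and $|F(\cA)|\le C\theta^{1/2}|G(\cA)|$. Up to constant factors, $F$ and $G$ have the form considered in Lemma~\ref{l.regular}, with $\Phi$ from a finite list. Choose a rational $0<\varepsilon<c/(8k)$ and discard the quadruples for which $F$ or $G$ is not $(k,e^{\varepsilon L})$-regular. They are an exponentially small fraction. For the others, the quotient rule gives
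\begin{equation}\label{eq.jet}
|\partial^\alpha(F/G)(\cA)|\le C_k\,e^{k\varepsilon L}\theta^{1/2}\le C_k\,\theta^{3/8},\qquad|\alpha|\le k .
\end{equation}

Suppose that at least half of them are in Case 1. Then some triple $(u,u',v')$ is completed by a set $S$ of at least $e^{hL-o(L)}$ words $v$. For these words $F/G=x_v^i+\sum_{l\ne i}(g^l/g^i)x_v^l$, with coefficients that do not depend on $v$. So in $\det(\bx_{v_1},\dots,\bx_{v_D})$ we may replace the $i$th row by the corresponding functions $F/G$. The derivatives of the other entries up to order $k$ are $O(L^k)$, by \eqref{eq.bound} and Cauchy's estimates on $\mathbb D_{1/L}$. Now \eqref{eq.jet} gives (a).

Otherwise we fix $(u',v,v')$ and vary $u$. Here $F/G=y_u^j-(y^j_{u'}/y^i_{u'})y_u^i$, and the same argument gives (b).
\end{proof}

\subsection{From derivatives to a neighbourhood}

The next lemma converts information at the point $\cA$ about very long words into information on a fixed polydisc about their prefixes.

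\begin{lma}\label{l.cont}
There are $r_1\in(0,r_0)$ and $n_1$ such that for each $n\ge n_1$ there exist $k(n)$ and $L(n)$ with the following property. Let $v_1,\dots,v_D$ be tame words of a common length $L\ge L(n)$. Choose a column $\bx_j$ of each $B_{v_j}$ with $|\bx_j(\cA)|_*\ge c_0$. Suppose that all derivatives of $\det(\bx_1,\dots,\bx_D)$ of orders $0,\dots,k(n)$ at $\cA$ are bounded by $e^{-cL/8}$.

Then every determinant formed by one column of each of $B_{v_1|n},\dots,B_{v_D|n}$ is bounded by $e^{-cn/20}$ on $\mathbb D_{r_1}$.
\end{lma}

The proof is in the Appendix.

\subsection{No hyperplane persists on a neighbourhood}

Put $K=2D$.

\begin{lma}\label{l.span}
Let $Z_1,\dots,Z_m$ freely generate a group as in Theorem~\ref{th.A}, and write $M_w=\Lambda^pZ_w$. Let $u_j\ne v_j$, $j=1,\dots,K$, be words of a common length. Then for every nonzero $\bx\in\cx^D$ the vectors $M_{w_1}\cdots M_{w_K}\bx$ with $w_j\in\{u_j,v_j\}$ span $\cx^D$.
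\end{lma}

\begin{proof}
Let $H_K=\cx\bx$ and $H_{j-1}=M_{u_j}H_j+M_{v_j}H_j$. Suppose $H_0\ne\cx^D$. Then the dimension increases at no more than $D-2$ of the $2D$ steps, so $\dim H_{j-1}=\dim H_j=\dim H_{j+1}$ for some $j$. This means that
$$
M_{u_j}H_j=M_{v_j}H_j,\qquad M_{u_{j+1}}H_{j+1}=M_{v_{j+1}}H_{j+1}=H_j .
$$
Hence $H_j$ is invariant under the elements $g_1=u_j^{-1}v_j$ and $g_2=u_{j+1}v_{j+1}^{-1}$ of the free group.

In reduced form, every nonzero power of $g_1$ begins with the inverse of a generator, while every nonzero power of $g_2$ begins with a generator. So $g_1$ and $g_2$ are not powers of one element, and therefore do not commute. By Theorem~\ref{th.A}, the subspace $H_j$ is invariant under ${\rm SL}_d(\cx)$. This contradicts the irreducibility of $\Lambda^p\cx^d$.
\end{proof}

\begin{lma}\label{l.few}
There is $\eta>0$ such that the following holds for all large $n$. Let $W$ be a set of admissible words of length $n$. Suppose that every determinant formed by $D$ columns of the matrices $B_w$, $w\in W$, is bounded by $e^{-cn/20}$ on $\mathbb D_{r_1}$. Then $|W|<e^{(h-\eta)n}$.
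\end{lma}

\begin{proof}
Let $\mathbf M=(M_1^\pm,\dots,M_K^\pm)$ be variable $D\times D$ matrices. Let $Q_I(\mathbf M,\bx)$ be the maximal minors of the matrix with the $2^K$ columns $M_1^\pm\cdots M_K^\pm\bx$. They are homogeneous in $\bx$. By elimination theory, the set of $\mathbf M$ for which they have a common zero $\bx\ne0$ is defined by a finite list of integer polynomials $R(\mathbf M)$. By the Nullstellensatz, there is $\nu$ such that all $(R\,x^i)^\nu$ lie in the ideal generated by the $Q_I$. Hence
\begin{equation}\label{eq.null}
|R(\mathbf M)\,x^i|^\nu\le C\,(1+|\mathbf M|+|\bx|)^C\max_I|Q_I(\mathbf M,\bx)| .
\end{equation}

Let $\kappa\in(0,1/K)$ be a small number, to be chosen below. Put $l=\lfloor\kappa n\rfloor$ and $\eta=2^{-K-1}\kappa h$, and suppose that $|W|\ge e^{(h-\eta)n}$. Let $t$ be the most frequent suffix of length $n-Kl$ in $W$. The words $w$ with $wt\in W$ form a subset of $\cL_l^K$ of density at least $e^{-\eta n-o(n)}$, and $|\cL_l|\ge e^{hl}$. So for large $n$ Lemma~\ref{l.cube} gives words $u_j\ne v_j$ of length $l$ such that
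$$
w_1\dots w_K\,t\in W\qquad\text{for all }w_j\in\{u_j,v_j\}.
$$

Substitute $M_j^+=\Lambda^pZ_{u_j}$ and $M_j^-=\Lambda^pZ_{v_j}$. By Lemma~\ref{l.span}, one of the polynomials $R$ becomes a \emph{nonzero} integer polynomial $R^*(\cZ)$. Its degree is at most $Cl$. Let $\bx$ be the principal column of $B_t$, and choose $i$ with $|x^i(\cA)|\ge c_0$. Up to the factor $\rho^{pDKl}$, each $Q_I$ becomes one of the determinants in the hypothesis. By \eqref{eq.bound} and \eqref{eq.null},
\begin{equation}\label{eq.upper}
\nu\log|R^*x^i|\le Cl+Crn-cn/20\qquad\text{on }\mathbb D_r,\quad r\le r_1 .
\end{equation}

The homogeneous part of $R^*$ of highest degree has integer coefficients. By Parseval's identity, its modulus is at least $1$ at some point $\cE$ whose coordinates all have modulus $1$. So the polynomial $z\mapsto R^*(\cA+z\cE)$ has leading coefficient of modulus at least $1$. By Jensen's formula, the mean of $\log|R^*x^i|$ over the circle $\cA+z\cE$, $|z|=r$, is at least $-Cl\log(1/r)+\log c_0$. Comparing with \eqref{eq.upper}, we get
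$$
c/20\le Cr+C\kappa\bigl(1+\log(1/r)\bigr)+O(1/n),
$$
where $C$ does not depend on $r$ or $\kappa$. Choosing first $r$ and then $\kappa$ small, we obtain a contradiction for all large $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{th.main}}

Since the $Z_i$ are invertible on $\mathbb D_{r_0}$, we have $|\det B_w|^{-1}\le e^{C_1|w|}$ there for some $C_1\ge1$. Put $\gamma=c/(16C_1)$. Fix $n\ge n_1$ so large that Lemma~\ref{l.few} applies and
\begin{equation}\label{eq.n}
|\cL_n|\le e^{(h+\eta/2)n},\qquad2\le e^{\eta n/8}.
\end{equation}
Put $k=k(n)$. Let $L\to\infty$, and put $J=\lfloor\gamma L/n\rfloor$.

An index $j\in\{0,\dots,J-1\}$ is \emph{good} for a word $v$ of length $L$ if deleting the first $jn$ letters of $v$ leaves a tame word. Let $\Gamma_L$ consist of the pairs $(u,v)$ of hyperbolic words of length $L$ such that
\begin{itemize}
\item $uv$ is admissible;
\item at least $J/2$ indices are good for $v$;
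\item $u$ satisfies the mirror condition, with suffixes in place of prefixes.
\end{itemize}
By \eqref{eq.pesin} and Markov's inequality, the cylinders of these words $uv$ have total measure at least $0.9$. The Shannon--McMillan theorem gives $|\Gamma_L|\ge e^{2hL-o(L)}$, so Lemma~\ref{l.plane} applies.

Transposing the matrices and reversing the words preserves all the properties used in Lemmas~\ref{l.cont} and~\ref{l.few}, and turns alternative (b) into (a). We take the constants above to serve both versions. So it suffices to treat a set $S$ as in (a).

For a word $s$ of length $jn$, $j<J$, let $W_s$ be the set of words $w$ of length $n$ such that $sw$ is a prefix of some $v\in S$ for which $j$ is good. We claim that
\begin{equation}\label{eq.branch}
|W_s|<e^{(h-\eta)n}.
\end{equation}
Take $w_1,\dots,w_D\in W_s$. Extend them to tame words $v_1,\dots,v_D$ with $sv_i\in S$. The principal column of $B_{sv_i}$ is $B_s\bx_i$, where $\bx_i$ is a column of $B_{v_i}$ with $|\bx_i(\cA)|_*\ge c_0$. We have
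$$
\det(\bx_1,\dots,\bx_D)=(\det B_s)^{-1}\det(B_s\bx_1,\dots,B_s\bx_D).
$$
The first factor is bounded by $e^{cL/16}$ on $\mathbb D_{r_0}$. By Cauchy's estimates and (a), for large $L$ the derivatives of the left-hand side up to order $k$ at $\cA$ are bounded by $e^{-cL/8}$. The words $v_i$ have a common length between $L/2$ and $L$. Lemma~\ref{l.cont} now shows that $W_s$ satisfies the hypothesis of Lemma~\ref{l.few}, and \eqref{eq.branch} follows.

We now count the words of $S$. There are at most $2^J$ choices for the set of good indices. Given this set, choose the first $J$ blocks of length $n$ one after another. By \eqref{eq.branch} there are fewer than $e^{(h-\eta)n}$ choices at a good index, and there are at most $|\cL_n|$ at any other. At least half of the indices are good, so \eqref{eq.n} gives
$$
|S|\le2^J\,e^{(h-\eta/4)Jn}\,|\cL_{L-Jn}|\le e^{(h-\eta\gamma/8)L+o(L)} .
$$
This contradicts $|S|\ge e^{hL-o(L)}$. \qed

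\section{The frequencies in extremal products}\label{s.freq}

For $\bt\in\re^m$ put $\cA_\bt=(e^{t_1}A_1,\dots,e^{t_m}A_m)$. The \emph{frequency vector} of a word $w$ has coordinates $|w|_i/|w|$.

\begin{defi}
A family with $\rho>0$ is locked if there is a probability vector $\bff$ with rational coordinates such that $\rho(\cA_\bt)=e^{(\bff,\bt)}\rho(\cA)$ for all $\bt$ near zero.
\end{defi}

\begin{thm}\label{th.lock}
For every family with $\rho(\cA)>0$, the set of $\bt\in\re^m$ for which $\cA_\bt$ is not locked is closed and has Hausdorff dimension at most $m-1$. Almost every family is locked.
\end{thm}

\begin{proof}
Closedness is clear from the definition. Let $\beta(\bt)=\log\rho(\cA_\bt)$. For a rational probability vector $\bff$ put
$$
\ell_\bff(\bt)=(\bff,\bt)+\sup_w\frac{\log\rho(A_w)}{|w|},
$$
where $w$ runs over the words with frequency vector $\bff$. We omit those $\bff$ for which the supremum is $-\infty$. By Theorem~\ref{th.B}, $\beta=\sup_\bff\ell_\bff$. So $\beta$ is convex, and the sets $Q_\bff=\{\beta=\ell_\bff\}$ are convex.

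Fix $\bt$. Theorem~\ref{th.B} for $\cA_\bt$ gives frequency vectors $\bff_n$ of words of length at most $n$ such that
\begin{equation}\label{eq.rapid}
0\le\beta(\bt)-\ell_{\bff_n}(\bt)=O(n^{-s})\qquad\text{for every }s .
\end{equation}
Suppose first that $\bff_n$ is eventually equal to some $\bff$. Then $\bt\in Q_\bff$, so either $\cA_\bt$ is locked or $\bt$ lies on the boundary of $Q_\bff$. The union of these countably many boundaries has dimension at most $m-1$.

Otherwise $\bff_{n-1}\ne\bff_n$ for infinitely many $n$, and then $|\bff_{n-1}-\bff_n|\ge n^{-2}$. By \eqref{eq.rapid}, for every $s$ and infinitely many $n$, the point $\bt$ is within distance $n^{-s}$ of a hyperplane $\{\ell_\bff=\ell_{\bff'}\}$, where $\bff\ne\bff'$ come from words of length at most $n$. There are at most $Cn^{2m}$ such hyperplanes. In a bounded region, their $n^{-s}$-neighbourhoods are covered by $Cn^{2m+s(m-1)}$ balls of radius $n^{-s}$. The series $\sum_nn^{2m+s(m-1)-s\sigma}$ converges for $\sigma>m-1+(2m+1)/s$. Letting $s\to\infty$, we see that these points also form a set of dimension at most $m-1$.

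Finally, the locked families form a Borel set, because $\rho$ is continuous. By Fubini's theorem there is $\bt$ such that $\cA_\bt$ is locked for almost every $\cA$. The map $\cA\mapsto\cA_\bt$ is a linear isomorphism, which proves the last claim.
\end{proof}

\begin{cor}\label{c.balance}
Let $\cA$ be irreducible and locked, with vector $\bff$. Then there is $\tau>0$ such that every word $w$ of length $n$ satisfies
$$
\|A_w\|\le C\rho^n\exp\Bigl(-\tau\sum_{i=1}^m\bigl|\,|w|_i-nf_i\bigr|\Bigr).
$$
In particular, every maximizing measure gives the letter $i$ the rational probability $f_i$.
\end{cor}

\begin{proof}
For small $\tau$, the families $\cA_\bt$ with $\bt\in\{-\tau,\tau\}^m$ are irreducible and have joint spectral radius $e^{(\bff,\bt)}\rho$. Their extremal norms give $e^{\sum t_i|w|_i}\|A_w\|\le Ce^{n(\bff,\bt)}\rho^n$. Choose $t_i$ with the sign of $|w|_i-nf_i$.
\end{proof}

Thus almost no family has a maximizing measure that is Sturmian with irrational frequency, which is the mechanism behind the counterexamples of \cite{BM02,MS13,JP18}.

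\section{Applications}\label{s.app}

\subsection{The number of stored ellipses}

\begin{thm}\label{th.growth}
Let $d,m\ge2$. Almost every family of $m$ real $d\times d$ matrices has the following property. For all $P_0\ne\{0\}$, $\lambda>0$ and $q\in(0,1]$, every run with factor $q$ satisfies
$$
\lim_{n\to\infty}\frac1n\log V_n=0 .
$$
Moreover, there is a rational vector $\bff$, depending only on the family, such that every word $w$ producing an ellipse stored at step $n$ has $|w|_i=nf_i+O(1)$ for all $i$.
\end{thm}

\begin{proof}
Let $\cA$ be irreducible and locked, with $h(\cA)=0$. For $\bx\ne0$ the vectors $A_w\bx$ with $|w|\le d-1$ span $\re^d$. By compactness, there is $a_1>0$ such that the convex hull of the points $\pm\lambda^{-|w|}A_w\bx$, $|w|\le d-1$, contains the ball of radius $a_1|\bx|$. In particular, $P_{d-1}$ contains a ball about the origin.

In each length there is a word with $\|A_w\|\ge\rho^{|w|}$. Hence for large $n$ the set $P_{n-d}$ contains a vector of length at least $a_2(\rho/\lambda)^n$, with $a_2>0$. Therefore $P_{n-1}$ contains the ball of radius $a_1a_2(\rho/\lambda)^n$.

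An ellipse stored at step $n$ has the form $\lambda^{-n}A_wE$, where $|w|=n$ and $E\subset P_0$, and it is not contained in $qP_{n-1}$. So $\|A_w\|\ge a\rho^n$, with $a>0$ independent of $n$. It remains to apply Lemma~\ref{l.count} and Corollary~\ref{c.balance}.
\end{proof}

The theorem does not require $\lambda=\rho$, and $q$ enters only through the constant $a$. So, for almost every family, even the roughest of the containment tests compared in \cite{MP21} prevents exponential growth. Example~\ref{ex.rot} shows that some irreducible families must be excluded.

\subsection{The size of polytope Lyapunov functions}

Every irreducible family has an \emph{invariant body}: a convex body $M=-M$ with $\co\bigcup_iA_iM=\rho M$ \cite{P96}. A bounded convex set of dimension $r$ can be approximated within $\varepsilon$ by an inscribed polytope with $O(\varepsilon^{-(r-1)/2})$ vertices \cite{BI75}. For a typical invariant body, $d$ can be replaced in this bound by
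$$
r(\cA)=\max\{p\le d:\ \rho(\Lambda^p\cA)=\rho(\cA)^p\}.
$$
The condition $r(\cA)=1$ is open. It holds for every family of matrices with positive entries, by Birkhoff's contraction theorem.

\begin{thm}\label{th.approx}
For almost every family $\cA$, every invariant body $M$ and every $\delta>0$, there is a constant $C$ with the following property. For each $\varepsilon\in(0,1)$ there is a symmetric polytope $P$ with at most $C\varepsilon^{-(r(\cA)-1)/2-\delta}$ vertices such that $P\subset M\subset(1+\varepsilon)P$. Consequently $A_iP\subset(1+\varepsilon)\rho P$ for all $i$. For almost every positive family, $\varepsilon^{-o(1)}$ vertices suffice.
\end{thm}

\begin{proof}
Normalise so that $\rho=1$, and put $r=r(\cA)$. For $r=d$ use \cite{BI75}. For $r<d$ we have $\rho(\Lambda^{r+1}\cA)<1$. So the $(r+1)$st singular value of $A_w$ is at most $C\theta^{|w|}$ for some $\theta\in(0,1)$. Take the least $n$ with $\theta^n\le\varepsilon$.

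The norm with unit ball $M$ is extremal, and we use it to define $\cL_n$. Every extreme point of $M$ belongs to $A_wM$ for some $w$ of length $n$. Such a point has norm $1$, so $w\in\cL_n$. Hence $M=\co\bigcup_{w\in\cL_n}A_wM$.

Each $A_wM$ lies within $C\varepsilon$ of an $r$-dimensional subspace. Approximate its projection to that subspace by \cite{BI75}, and lift the vertices back to $A_wM$. All these points and their negatives span a polytope $P\subset M$ within distance $C\varepsilon$ of $M$. It has at most $C|\cL_n|\,\varepsilon^{-(r-1)/2}$ vertices, and $|\cL_n|=\varepsilon^{-o(1)}$ by Theorem~\ref{th.main}. Rescaling $\varepsilon$ by a constant completes the proof.
\end{proof}

\appendix

\section{Appendix}

\subsection*{Proof of Lemma~\ref{l.cont}}

The difficulty is that a column of $B_w$ is known to stay away from zero only within distance about $1/|w|$ of $\cA$. We first obtain a bound on such a small disc, and then enlarge the disc while shortening the words. The argument is in the spirit of Gonchar's uniqueness theorems for rapidly approximable functions.

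It suffices to work on a line $\cZ=\cA+z\cE$, where the entries of $\cE$ have modulus at most $1$. All constants are independent of $\cE$. Let $v$ be one of the given words and let $n_0\le t\le t'\le L$. For any column $\bx$ of $B_{v|t}$ and any column $\bx'$ of $B_{v|t'}$, the bounds \eqref{eq.bound} and \eqref{eq.hyp} give
\begin{equation}\label{eq.wedge}
|\bx(z)\wedge\bx'(z)|\le Ce^{-ct+C|z|t'},\qquad|z|\le r_0 .
\end{equation}
Let $\mathcal P(t,r)$ be the statement that every determinant formed by one column of each of $B_{v_1|t},\dots,B_{v_D|t}$ is bounded by $e^{-ct/20}$ for $|z|\le r$.

\subsubsection*{Step 1. There is $b>0$ such that $\mathcal P(N,b/(2N))$ holds for all large $N$, provided that $k\ge N$ and $L$ is large in terms of $N$.}

Fix one of the words $v$. For $N\le t<L$ let $\bx_t$ be the principal column of $B_{v|t}$, and let $\bx_L$ be the given column. The norms $|\bx_t(0)|$ are bounded away from $0$ and $\infty$, and $|\bx_N(0)\wedge\bx_t(0)|\le Ce^{-cN}$. So for large $N$ there is one coordinate $i$ with $|x^i_t(0)|\ge1/C$ for all these $t$.

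By \eqref{eq.bound}, there is $b>0$ such that $|x_t^i(z)|\ge1/(2C)$ for $|z|\le b/t$. On that disc $\hat\bx_t=\bx_t/x^i_t$ is holomorphic and uniformly bounded. By \eqref{eq.wedge}, $|\hat\bx_{t+1}-\hat\bx_t|\le Ce^{-ct}$ for $|z|\le b/(t+1)$.

Let $\delta_t(z)=\sum_s\delta_{t,s}z^s$ be the determinant of the $D$ vectors $\hat\bx_t$ obtained from $v_1,\dots,v_D$. Cauchy's estimates give
$$
|\delta_{t,s}|\le C\,(t/b)^s,\qquad|\delta_{t+1,s}-\delta_{t,s}|\le Ce^{-ct}\bigl((t+1)/b\bigr)^s .
$$
The function $\delta_L$ is the determinant of the hypothesis multiplied by a function bounded by $C$ on $|z|\le b/L$. Hence $|\delta_{L,s}|\le C_NL^Ne^{-cL/8}$ for $s\le N$, and this tends to zero as $L\to\infty$.

For $s\le cN/2$ we have $((t+1)/N)^s\le e^{c(t+1)/2}$. So for such $s$ and large $L$,
$$
|\delta_{N,s}|\,(b/N)^s\le|\delta_{L,s}|+C\sum_{t\ge N}e^{-ct}\Bigl(\frac{t+1}N\Bigr)^s\le Ce^{-cN/2}.
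$$
For the other $s$ the left-hand side is at most $C$. Summing the series for $|z|\le b/(2N)$, we get
$$
|\delta_N(z)|\le Ce^{-cN/2}+C\,2^{-cN/2}\le Ce^{-cN/3}.
$$
On this disc, by \eqref{eq.wedge}, every column of $B_{v|N}$ is a bounded multiple of $\hat\bx_N$ up to an error $O(e^{-cN})$. This proves $\mathcal P(N,b/(2N))$ for large $N$.

\subsubsection*{Step 2. There are $r_1$ and $n_1\ge n_0$ such that $\mathcal P(20t,r)$ implies $\mathcal P(t,400r)$ whenever $r\le r_1$ and $n_1\le t\le L/20$.}

Let $\Delta=\det(\bx_1,\dots,\bx_D)$, where $\bx_j$ is any column of $B_{v_j|t}$. We may assume that $\Delta\not\equiv0$. Denote by $I(r)$ the mean of $\log|\Delta|$ over the circle $|z|=r$. By \eqref{eq.bound}, we can fix $R<r_0$ so that for large $t$
\begin{equation}\label{eq.outer}
\log|\Delta(z)|\le ct/100,\qquad|z|\le R .
\end{equation}

Let $\bx'_j$ be the principal column of $B_{v_j|20t}$. Let $g_j$ be a coordinate of $\bx'_j$ with $|g_j(0)|\ge c_0$, and let $f_j$ be the same coordinate of $\bx_j$. Then $|g_j\bx_j-f_j\bx'_j|\le|\bx_j\wedge\bx'_j|$. Using \eqref{eq.bound}, \eqref{eq.wedge} and $\mathcal P(20t,r)$, we obtain for $|z|\le r$
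$$
|g_1\cdots g_D\,\Delta|\le|f_1\cdots f_D\det(\bx_1',\dots,\bx'_D)|+Ce^{-ct+Crt}\le Ce^{-ct+Crt}.
$$
The mean of $\log|g_j|$ over the circle is at least $\log c_0$. So $I(r)\le-ct/2$ if $r_1$ is small and $n_1$ is large.

Take also $r_1\le R/800^2$, and put $r'=\sqrt{rR}\ge800r$. Since $I$ is convex in $\log r$, we have $I(r')\le-ct/4+ct/200$. By \eqref{eq.outer}, the subharmonic function $\log|\Delta|-ct/100$ is nonpositive for $|z|\le r'$. Its mean over $|z|=r'$ is at most $-ct/4$. The Poisson kernel of this disc is at least $1/3$ at the points $|z|\le r'/2$. At those points
$$
\log|\Delta|\le ct/100-ct/12\le-ct/20,
$$
which proves $\mathcal P(t,400r)$.

\subsubsection*{Step 3. Conclusion.}

Given $n\ge n_1$, choose $j$ so large that Step~1 applies to $N=20^jn$ and $20^jb/(2n)\ge r_1$. Put $k(n)=N$, and take $L(n)$ from Step~1. Start from $\mathcal P(N,b/(2N))$ and apply Step~2 $j$ times, reducing the radius to $r_1$ whenever it exceeds that value. Since $400^jb/(2N)=20^jb/(2n)\ge r_1$, we arrive at $\mathcal P(n,r_1)$. \qed

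\end{document}
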